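# Uniformly Consistent Nonparametric Causal Inference at the Optimal Signal Strength Under the *k*-Triangle-Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Spirtes (2021) extended the $k$-Triangle-Faithfulness Assumption to smooth distributions on a fixed set of variables. They gave uniform consistency theorems for estimators of causal structure and causal effects that may answer "Unknown". However, such theorems do not say when an answer is given. We determine, up to logarithmic factors, how strong the dependences must be before a uniformly consistent procedure can answer. Suppose the densities are $s$-Hölder, and the parent sets and separations of the graph can be described using $q$ variables at a time. Then the threshold is the geometric mean of the testing rate $n^{-2s/(4s+q)}$ and the estimation rate $n^{-s/(2s+q)}$. We describe the Interval SGS Algorithm, which attains this threshold, and we prove a matching lower bound for $q\ge4$ and at least $q+2$ variables. Our guarantees hold in finite samples and allow $e^{o(n)}$ variables. For a fixed number of variables and $s>q/2$, all reported total effects are uniformly $\sqrt n$-consistent.

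## 1 Introduction

Robins et al. (2003) showed that the Causal Markov and Faithfulness Assumptions are too weak for uniformly consistent causal discovery. Strong Faithfulness restores uniform consistency (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007), but it forbids weak edges. Spirtes and Zhang (2014) introduced the $k$-Triangle-Faithfulness Assumption for linear Gaussian models, which permits weak edges, together with the Very Conservative SGS (VCSGS) algorithm. Wang and Spirtes (2021) carried this approach over to smooth nonparametric models. Their main theorems state that, on a fixed set of variables, false structural claims and large errors in reported conditional densities have uniformly vanishing probability.

However, a procedure that always answers "Unknown" has both properties. One also wants to know how much a uniformly consistent procedure can report at a given sample size. Recent work on validity with weak edges concerns linear Gaussian models. Zhao (2026) finds the local cost of honest confidence intervals under $k$-Triangle-Faithfulness, and Jahn et al. (2026) control false discoveries under weaker assumptions. In nonparametric models, Gao et al. (2025) show that strongly faithful poly-forests can be learned at the conditional independence testing rate of Neykov et al. (2021). They do not require validity when edges are weak.

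We show that this requirement changes the exponent. Ignoring logarithms, put

$$\rho=n^{-2s/(4s+q)},\qquad r=n^{-s/(2s+q)}.$$

If Strong Faithfulness is assumed, dependences of size $\rho$ are enough to recover the Markov equivalence class. If the procedure must also be uniformly consistent under $k$-Triangle-Faithfulness, dependences of size $\sqrt{r\rho}$ are sufficient (Theorem 3.3) and necessary (Theorem 3.10). For $s=1$ and $q=4$, these sizes are $n^{-1/4}$ and $n^{-5/24}$. The second is still polynomially smaller than the error $r=n^{-1/6}$ with which the densities can be estimated.

Our upper bounds also extend the earlier theorems in three ways. The faithfulness assumption is weaker. The number of variables can be $e^{o(n)}$. Finally, we estimate total effects as well as conditional densities, both at explicit rates (Theorem 3.6). Under the original smoothness assumption of Wang and Spirtes, we also remove their positivity assumption from the theorem on structure (Proposition 3.4).

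The square root comes from *tolerant testing*, in which the null hypothesis is only approximately true. For goodness of fit, this regime was studied by Canonne et al. (2022) and Kania et al. (2025). Our contribution is to show that orienting an edge is a tolerant testing problem whose tolerance is itself the testing rate. We solve that problem for conditional independence and construct causal models in which it cannot be avoided.

## 2 The Assumptions and the Search Algorithm

### 2.1 DAGs and the Causal Markov Condition

A causal model $M=\langle P,G\rangle$ consists of a distribution $P$ and a DAG $G$ over a set $\mathbf V$ of $d\ge2$ variables with values in $[0,1]$. We assume causal sufficiency and the **Causal Markov Assumption**. Thus $P$ has density $\prod_X p(x\mid pa(X))$, and an intervention on $X$ replaces the factor of $X$. We call that factor the *mechanism* of $X$.

A *triple* is a path $\langle X,Z,Y\rangle$. It is *unshielded* if $X$ and $Y$ are not adjacent, and it is a *collider* if $X\to Z\leftarrow Y$. A set $\mathbf S\subset\mathbf V\setminus\{X,Y\}$ *opens* a collider if $Z\in\mathbf S$, and opens a non-collider if $Z\notin\mathbf S$. Otherwise it *blocks* the triple. The *pattern* of $G$ has the adjacencies of $G$ and the orientations shared by all DAGs Markov equivalent to $G$.

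Fix an integer $q\ge3$. Call a conditioning set *small* if it has at most $q-2$ elements.

**$q$-Locality:** Every vertex has at most $q-1$ parents, and every non-adjacent pair is d-separated by a small set.

Every DAG with at most $q-2$ parents per vertex is $q$-local, however many children a vertex has. Every DAG is $q$-local for $q\ge d$, which covers the setting of Wang and Spirtes.

We use three published facts.

* **(K1)** (Meek, 1995.) Start from the adjacencies of a DAG, with its unshielded colliders oriented and its other unshielded triples marked as non-colliders. The rules in Step 3 below then produce its pattern.
* **(K2)** (Maathuis et al., 2009, Lemma 3.1.) Let $\mathbf B$ consist of the parents of $X$ in a pattern and some vertices joined to $X$ by undirected edges. If directing these edges into $X$ creates no new unshielded collider at $X$, then some DAG $H$ with that pattern has $Pa_H(X)=\mathbf B$.
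* **(K3)** (Back-door adjustment; Pearl, 2000.) Let $P$ have a positive density and be Markov to $H$. Let $\mathbf B$ contain $Pa_H(X)$ and only non-descendants of $X$. For $Y\notin\mathbf B\cup\{X\}$ and bounded $f$, the model $\langle P,H\rangle$ has
$$E[f(Y)\mid do(x)]=\int E[f(Y)\mid x,\mathbf b]\,p(\mathbf b)\,d\mathbf b .$$

### 2.2 Strong Faithfulness and *k*-Triangle-Faithfulness

We measure dependence in the same way as Wang and Spirtes:

$$\Delta_{X,Y|\mathbf S}=p_{X,Y,\mathbf S}-p_{X|\mathbf S}\,p_{Y|\mathbf S}\,p_{\mathbf S},\qquad \epsilon_{X,Y|\mathbf S}=\|\Delta_{X,Y|\mathbf S}\|_1 .$$

The *average strength* of an edge is $\bar e(X\to Y)=\epsilon_{X,Y|Pa(Y)\setminus\{X\}}$. Let $0<k\le1$.

**Averaged $k$-Triangle-Faithfulness Assumption:** If $X\to Y$ forms a triangle with $Z$, and a small set $\mathbf S$ opens $\langle X,Z,Y\rangle$, then

$$\epsilon_{X,Y|\mathbf S}\ge k\,\bar e(X\to Y).\tag{1}$$

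Wang and Spirtes use the maximal strength $e(X\to Y)$, the largest $L_1$ change in the mechanism of $Y$ caused by changing $X$ alone. Their proof uses their assumption through the inequality

$$\epsilon_{X,Y|\mathbf S}\ge k\,e(X\to Y)\tag{2}$$

for opening sets of every size. Convexity gives $\bar e\le e$, so (2) implies (1). As printed in the arXiv version, their assumption takes a minimum over all pairs of values of $X$, including equal pairs. Read literally, it forces $e=0$ in triangles, and so it also implies (1).

A model is **$\lambda$-strong-faithful** if $\epsilon_{X,Y|\mathbf S}\ge\lambda$ for every small $\mathbf S$ in each of two cases: $X$ and $Y$ are adjacent, or $\mathbf S$ opens an unshielded triple $\langle X,Z,Y\rangle$. This is the analogue of restricted strong faithfulness (Uhler et al., 2013). Every faithful model satisfies it for some $\lambda>0$. We use it only to describe when an answer is guaranteed. The correctness of an answer never depends on it.

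### 2.3 Interval SGS Algorithm

The algorithm follows the conservative design of Ramsey et al. (2006) and Spirtes and Zhang (2014). In place of test decisions, it takes lower and upper bounds $\underline\epsilon_{X,Y|\mathbf S}\ge0$ and $\overline\epsilon_{X,Y|\mathbf S}$. All sets $\mathbf S$ below are small.

**Interval SGS Algorithm**

1. Join $X$ and $Y$ if $\underline\epsilon_{X,Y|\mathbf S}>0$ for every $\mathbf S$.
2. For each unshielded triple $\langle X,Z,Y\rangle$ of this graph:
   * orient it as a collider if $k\min_{\mathbf S\ni Z}\underline\epsilon_{X,Y|\mathbf S}>\min_{\mathbf S\not\ni Z}\overline\epsilon_{X,Y|\mathbf S}$;
   * mark it as a non-collider if $k\min_{\mathbf S\not\ni Z}\underline\epsilon_{X,Y|\mathbf S}>\min_{\mathbf S\ni Z}\overline\epsilon_{X,Y|\mathbf S}$;
   * otherwise leave it ambiguous.
3. Repeatedly replace an undirected edge $W-Y$ by $W\to Y$ in any of these situations:
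   * $X\to W$, and $\langle X,W,Y\rangle$ is a marked non-collider;
   * $W\to X\to Y$;
   * $X\to Y\leftarrow Z$, and $\langle X,W,Z\rangle$ is a marked non-collider.

Conflicting instructions are resolved arbitrarily. For fixed $q$, the algorithm uses $O(d^q)$ bounds and a number of further operations that is polynomial in $d$.

The output *errs* if it has an adjacency, a marked non-collider or an orientation that is not in $G$. This combines the three kinds of error considered by Wang and Spirtes.

**Lemma 2.1.** *Assume $q$-Locality and (1). If $\underline\epsilon\le\epsilon\le\overline\epsilon$ for all pairs and all small sets, then the output does not err.*

*Proof.* A non-adjacent pair has a small set with $\epsilon=0$, so Step 1 does not join it.

We claim that every triple $\langle X,Z,Y\rangle$ of $G$ satisfies

$$k\min_{\mathbf S\text{ blocking}}\epsilon_{X,Y|\mathbf S}\ \le\ \min_{\mathbf S\text{ opening}}\epsilon_{X,Y|\mathbf S},\tag{3}$$

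where both minima are over small sets. If the triple is unshielded, a small d-separating set blocks it, and the left side is zero.

Otherwise, say $X\to Y$, and consider the small set $Pa(Y)\setminus\{X\}$. If the triple is a collider, $Z$ is a child of $Y$ and lies outside this set. If it is a non-collider, then $Z\to Y$, because $Y\to Z$ would force the cycle $Y\to Z\to X\to Y$. In both cases the set blocks the triple. So the left side of (3) is at most $k\bar e(X\to Y)$, and (1) proves the claim.

A wrong decision in Step 2 would contradict (3). In Step 3, the first rule follows from the meaning of a non-collider. In the other two rules $W$ is an ancestor of $Y$, so acyclicity gives $W\to Y$. ∎

## 3 The Smooth Nonparametric Case

Let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s>0$, with $s=1$ denoting the Lipschitz norm. Let $L>0$ and $0<T<1$.

**Regularity$(s,L,T)$:** For every set $\mathbf B$ of at most $q+1$ variables, $\|p_{\mathbf B}-1\|_{C^s}\le L$ and $p_{\mathbf B}\ge T$.

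Wang and Spirtes assume positivity and *TV smoothness*, which is the condition

$$\|p_{Y|\mathbf b}-p_{Y|\mathbf b'}\|_1\le L\|\mathbf b-\mathbf b'\|_1 .$$

TV smoothness says nothing about the density of a lone variable. Estimating densities in the supremum norm, as they do, therefore needs an additional condition such as ours. We treat TV smoothness alone in Proposition 3.4.

Let $\Phi$ be the set of causal models over $\mathbf V$ that satisfy $q$-Locality, (1) and Regularity$(s,L,T)$. Edges may be arbitrarily weak. For an i.i.d. sample of size $n$ and an error probability $\alpha\in(0,1)$, put

$$N=\frac{n}{\log(dn/\alpha)},\qquad r=N^{-s/(2s+q)},\qquad \rho=N^{-2s/(4s+q)}.$$

In Sections 3.1 and 3.2, the constants $C,C_0,C_1,\dots$ depend only on $q,s,L,T$, and we assume that $N$ exceeds such a constant. Note that $\max(r^2,N^{-1/2})\le\rho\le r\le1$.

### 3.1 Uniform consistency and power in the inference of structure

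Partition a cube of dimension $j\le q$ into cells of side $h$. Let $\Pi_h$ be the orthogonal projection onto the functions that are, on each cell, polynomials of degree less than $s$ in each coordinate. This space has an orthonormal basis of rescaled Legendre products, with $O(1)$ elements per cell, each bounded by $Ch^{-j/2}$. The projection reproduces Taylor polynomials, so

$$\|\Pi_hu-u\|_\infty\le C\|u\|_{C^s}h^s .$$

For use in Section 3.2, fix a measurable function $f:[0,1]\to[-1,1]$.

**Lemma 3.1.** *From the first half of the sample one can estimate*

* *$p(x\mid\mathbf b)$, $1/p(x\mid\mathbf b)$ and $E[f(Y)\mid x,\mathbf b]$, for all $X,Y$ and all $|\mathbf B|\le q-1$, and*
* *$\Delta_{X,Y|\mathbf S}$, for all pairs and all small sets,*

*so that, with probability at least $1-\alpha/3$, all errors are at most $r_0=C_0r$ in the supremum norm.*

*Proof.* Consider the marginal densities of at most $q$ variables and the functions $\int f(y)p(x,\mathbf b,y)\,dy$. Each has at most $q$ arguments and Hölder norm at most $C$. Take $h\asymp N^{-1/(2s+q)}$, and estimate their basis coefficients by sample means.

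Each summand has variance at most $C$ and size at most $Ch^{-q/2}\le C\sqrt N$. There are at most $Cd^{q+1}n$ coefficients. By Bernstein's inequality, with probability at least $1-\alpha/3$ every coefficient has error at most $CN^{-1/2}$. Each function then has error at most $C(h^s+(Nh^q)^{-1/2})\le Cr$.

The functions in the lemma are obtained from these by products, differences and division by marginal densities. Replace each estimated denominator by its maximum with $T$. These operations multiply the error by at most a constant. ∎

The next lemma supplies the input to the algorithm. It uses products of residuals, as in the doubly robust tests of Shah and Peters (2020) and Zhang et al. (2024). We combine them with a data-dependent weight that turns an $L_2$ estimate into a lower bound on the $L_1$ norm.

**Lemma 3.2.** *There are statistics $\underline\epsilon,\overline\epsilon$ such that, with probability at least $1-2\alpha/3$, the conclusion of Lemma 3.1 holds and, for all pairs and all small sets:*

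1. $\underline\epsilon\le\epsilon\le\overline\epsilon$;
2. *if $\epsilon=0$, then $\overline\epsilon\le C\rho$;*
3. $\epsilon\le C\big(\underline\epsilon+\sqrt{r\underline\epsilon}+\rho\big)$.

*Proof.* Condition on the first half of the sample, and assume the conclusion of Lemma 3.1. Fix $X,Y,\mathbf S$, and drop these subscripts.

*Step 1: estimating a weighted $L_2$ norm.* Let $w$ be a function of $(x,y,\mathbf s)$ with values in $[0,1]$, determined by the first half. To an observation $O=(X,Y,\mathbf S)$ from the second half, attach the signed measure

$$\mu_O=\big(\delta_X-\hat p(x\mid\mathbf S)dx\big)\otimes\big(\delta_Y-\hat p(y\mid\mathbf S)dy\big)\otimes\delta_{\mathbf S}.$$

Expanding the product shows that $E\mu_O$ has density

$$\Delta+p_{\mathbf S}\,(\hat p_{X|\mathbf S}-p_{X|\mathbf S})(\hat p_{Y|\mathbf S}-p_{Y|\mathbf S}).$$

The second term is at most $Cr^2$ in absolute value, and $\|\Delta\|_{C^s}\le C$.

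Take $h\asymp N^{-2/(4s+q)}$, and let $e_1,\dots,e_J$ be the basis for this grid. Then $h^s\le C\rho$ and $J/N^2\le Ch^{-q}/N^2\le C\rho^4$. Define

$$\xi(O)=\sqrt w\,\sum_{i=1}^J\Big(\int e_i\,d\mu_O\Big)e_i,\qquad m=E\xi(O).$$

Both $\Pi_h$ and multiplication by $\sqrt w$ are contractions of $L_2$. Hence

$$\|m-\sqrt w\Delta\|_2\le C(h^s+r^2)\le C\rho.\tag{4}$$

For $u\in L_2$, put $v=\Pi_h(\sqrt w\,u)$. Then $\langle u,\xi(O)\rangle=\int v\,d\mu_O$. This is a signed sum of $v(X,Y,\mathbf S)$ and three integrals of $v$ against bounded functions. Each term has second moment at most $C\|v\|_2^2\le C\|u\|_2^2$, by the Cauchy–Schwarz inequality and the bound on the densities. So the covariance operator $\Sigma$ of $\xi(O)$ has norm at most $C$ and rank at most $J$.

Divide the second half into $\lceil C\log(dn/\alpha)\rceil$ pairs of groups, each group of size $n_0\asymp N$. For one pair, let $F$ be the inner product of the two group averages of $\xi$. Then $EF=\|m\|_2^2$ and

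$$\operatorname{Var}F=\frac{2\langle m,\Sigma m\rangle}{n_0}+\frac{\operatorname{tr}\Sigma^2}{n_0^2}\le C\big(\|m\|_2^2\rho^2+\rho^4\big).$$

By Chebyshev's inequality, $|F-\|m\|_2^2|\le C(\|m\|_2\rho+\rho^2)$ with probability at least $3/4$. This implies $|\sqrt{F_+}-\|m\|_2|\le C\rho$. Indeed, if $\|m\|_2\ge\rho$ we divide by $\|m\|_2$, and otherwise both terms are at most $C\rho$.

Let $\hat R_w$ be the median of $\sqrt{F_+}$ over the pairs of groups. By (4), Hoeffding's inequality and a union bound,

$$\big|\hat R_w-\|\sqrt w\Delta\|_2\big|\le C_1\rho\tag{5}$$

holds with probability at least $1-\alpha/3$, simultaneously for all $X,Y,\mathbf S$ and two weights for each.

*Step 2: the bounds.* Use the weight $1$ and the weight $w=r_0/(|\hat\Delta|+r_0)$. Set

$$\overline\epsilon=\hat R_1+C_1\rho,\qquad \underline\epsilon=\frac{(\hat R_w-C_1\rho)_+^2}{r_0}.$$

Since $\|\Delta\|_1\le\|\Delta\|_2$, inequality (5) gives $\epsilon\le\overline\epsilon$ and claim 2. Next, put

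$$Q=\frac{\|\sqrt w\Delta\|_2^2}{r_0}=\int\frac{\Delta^2}{|\hat\Delta|+r_0}.$$

We have $|\Delta|\le|\hat\Delta|+r_0$, so $\underline\epsilon\le Q\le\epsilon$. This proves claim 1.

By the Cauchy–Schwarz inequality,

$$\epsilon^2\le Q\int(|\hat\Delta|+r_0)\le Q(\epsilon+2r_0),$$

and hence $\epsilon\le Q+\sqrt{2r_0Q}$. Also, (5) gives $\sqrt{r_0Q}\le\sqrt{r_0\underline\epsilon}+2C_1\rho$. Combining these inequalities and using $\rho\le r$ proves claim 3. ∎

**Theorem 3.3.** *Run the Interval SGS Algorithm with the bounds of Lemma 3.2. For a sufficiently large constant $C_2$, let*

$$\lambda_n=C_2\Big(\sqrt{r\rho/k}+\rho/k\Big).$$

*For every $M\in\Phi$, the following hold together with probability at least $1-\alpha$.*

1. *The output does not err.*
2. *It contains every edge of $G$ whose endpoints have $\epsilon\ge C_2\rho$ for all small sets.*
3. *It classifies every unshielded triple of $G$ whose two edges are found and whose endpoints have $\epsilon\ge\lambda_n$ for all small opening sets.*
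4. *If $M$ is $\lambda_n$-strong-faithful, the output is the pattern of $G$, with all unshielded non-colliders marked.*

*Proof.* Work on the event of Lemma 3.2. Claim 1 follows from Lemma 2.1. Claim 2 holds because $\underline\epsilon=0$ implies $\epsilon\le C\rho$.

For claim 3, the triple is unshielded in the output by claim 1. Some small blocking set has $\epsilon=0$, and hence $\overline\epsilon\le C\rho$. If an opening set had $\underline\epsilon\le C\rho/k$, then Lemma 3.2 would give $\epsilon<\lambda_n$ for that set. So the appropriate rule in Step 2 applies.

Claim 4 follows from claims 1–3 and (K1). ∎

Claims 2 and 3 hold whatever weak edges occur elsewhere in the graph. With $\alpha=1/n$ and $\log d=o(n)$, the error probability and $\lambda_n$ both tend to zero. If $k$ is unknown, one can run the algorithm with $1/\log n$ in its place. This is valid for all large $n$ and costs a logarithmic factor in $\lambda_n$.

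**Proposition 3.4.** *Replace Regularity by TV smoothness for conditioning sets of size at most $q-1$, with no positivity assumption. There are bounds for which, with probability at least $1-\alpha$, the algorithm does not err and returns the pattern whenever $M$ is $CN^{-1/(q+2)}/k$-strong-faithful.*

*Proof.* For two laws $p,p'$ of $(X,Y,\mathbf S)$,

$$\|p_{X,\mathbf S}p_{Y|\mathbf S}-p'_{X,\mathbf S}p'_{Y|\mathbf S}\|_1\le\|p_{X,\mathbf S}-p'_{X,\mathbf S}\|_1+\|p_{\mathbf S}-p'_{\mathbf S}\|_1+\|p_{Y,\mathbf S}-p'_{Y,\mathbf S}\|_1.$$

Thus $|\epsilon(p)-\epsilon(p')|\le4\|p-p'\|_1$.

Divide each coordinate into bins of width $h$. Let $R_i$ redraw coordinate $i$ from its marginal law restricted to its current bin. By the chain rule and TV smoothness, the conditional law of the other coordinates varies by at most $(q-1)Lh$ within a bin of coordinate $i$. So $\|R_ip-p\|_1\le(q-1)Lh$.

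Each $R_i$ contracts $L_1$. Applying all of them therefore changes $p$ by at most $q^2Lh$. The resulting law has the same $\epsilon$ as the law of the bin labels, since each coordinate is drawn independently given its label.

The empirical law of the labels has expected $L_1$ error at most $(nh^q)^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\alpha$ none of these errors exceeds its mean by more than $CN^{-1/2}$. Take $h\asymp N^{-1/(q+2)}$. The plug-in estimates of all the $\epsilon$ then have error at most $Ch$. Use intervals of this radius, truncated at zero, and argue as in Theorem 3.3. ∎

### 3.2 Uniform rates in the inference of causal effects

Fix a measurable $g:[0,1]\to[-1,1]$ with $\int g=0$. The *total effect* of $X$ on $Y$ is

$$\theta_M(X,Y)=\int g(x)\,E[f(Y)\mid do(X=x)]\,dx.$$

For example, $g=\operatorname{sign}(x-\tfrac12)$ compares a randomized high dose with a randomized low dose.

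We regard mechanisms as functions on $[0,1]^{\mathbf V}$ and compare them in the supremum norm. The influence of an omitted parent therefore counts as error. The pattern *identifies* an effect or a mechanism if it is the same in $\langle P,H\rangle$ for every $H$ Markov equivalent to $G$. This includes the mechanism of every vertex whose edges are all oriented in the pattern.

As in Maathuis et al. (2009), we consider all possible parent sets. Here they must be allowed to contain undetected parents. Call a set $\mathbf B\subset\mathbf V\setminus\{X\}$ with $|\mathbf B|\le q-1$ *admissible for $X$* if the output graph satisfies three conditions.

* **(A1)** $\mathbf B$ contains every $Z$ with $Z\to X$, and no $Z$ with $X\to Z$.
* **(A2)** No marked non-collider $\langle Z,X,Z'\rangle$ has both ends in $\mathbf B$.
* **(A3)** There is no walk $\langle X,Z_1,\dots,Z_j\rangle$ with $Z_1\notin\mathbf B$ and $Z_j\in\mathbf B$ whose consecutive triples are all marked non-colliders.

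Condition (A3) is a reachability question on ordered pairs of adjacent vertices, so it can be checked in polynomial time.

**Lemma 3.5.** *If the output does not err, then $Pa_G(X)$ is admissible. If the output is the pattern with all unshielded non-colliders marked, then for every admissible $\mathbf B$ there is a DAG $H$, Markov equivalent to $G$, in which $\mathbf B$ contains the parents of $X$ and no descendant of $X$.*

*Proof.* The true parent set clearly satisfies (A1) and (A2). A walk as in (A3) would begin with $X\to Z_1$. Each marked non-collider would direct the next edge forward. The parent $Z_j$ would then be a descendant of $X$, which is impossible.

For the second claim, let $\mathbf B_0$ consist of the members of $\mathbf B$ adjacent to $X$. By (A1), (A2) and (K2), some equivalent DAG $H$ has $Pa_H(X)=\mathbf B_0$. Suppose $H$ has a directed path from $X$ to $\mathbf B$, and take a shortest one. Its second vertex is a child of $X$, so it is not in $\mathbf B$. The path has no chords, so its consecutive triples are unshielded non-colliders. They are all marked, which contradicts (A3). ∎

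For $Y\notin\mathbf B$, write $\mu(x,\mathbf b)=E[f(Y)\mid x,\mathbf b]$ and $\omega(x,\mathbf b)=1/p(x\mid\mathbf b)$. Put

$$\psi(\mathbf B)=\iint g(x)\mu(x,\mathbf b)p(\mathbf b)\,d\mathbf b\,dx.$$

We use the doubly robust construction of Robins et al. (1994). Let $\hat\psi(\mathbf B)$ be the average, over the second half of the sample, of

$$\int g(x)\hat\mu(x,\mathbf B_i)\,dx+g(X_i)\,\hat\omega(X_i,\mathbf B_i)\big(f(Y_i)-\hat\mu(X_i,\mathbf B_i)\big),$$

where $\hat\mu$ and $\hat\omega$ come from Lemma 3.1. For $Y\in\mathbf B$, set $\psi(\mathbf B)=\hat\psi(\mathbf B)=0$. For a sufficiently large constant $C_3$, let

$$\delta_n=C_3\Big(\sqrt{\log(d/\alpha)/n}+r^2\Big).$$

**Effect Estimation Algorithm:** Let $\mathbf B$ range over the sets admissible for $X$.

* If the values $\hat\psi(\mathbf B)$ are all within $2\delta_n$ of each other, report any one of them as the total effect of $X$ on $Y$.
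* If the functions $\hat p(x\mid\mathbf b)$ are all within $2r_0$ of each other, report any one of them as the mechanism of $X$.

Report "Unknown" for a quantity whose condition fails, or if no set is admissible.

**Theorem 3.6.** *For every $M\in\Phi$, with probability at least $1-\alpha$, the conclusions of Theorem 3.3 hold together with the following.*

1. *Every reported total effect has error at most $3\delta_n$.*
2. *Every reported mechanism has error at most $3r_0$.*
3. *If $M$ is $\lambda_n$-strong-faithful, every total effect and every mechanism identified by the pattern is reported.*

*Proof.* Condition on a first half of the sample for which Lemma 3.1 holds. For $Y\notin\mathbf B$, direct calculation gives

$$E\hat\psi(\mathbf B)-\psi(\mathbf B)=\iint g\,(\hat\mu-\mu)(\omega-\hat\omega)\,p_{X,\mathbf B}.$$

This is at most $r_0^2$ in absolute value. The summands of $\hat\psi$ are bounded by $C$, and there are at most $Cd^{q+1}$ choices of $(X,Y,\mathbf B)$. By Hoeffding's inequality, $|\hat\psi-\psi|\le\delta_n$ for all these choices, except with probability $\alpha/3$. Intersect this event with that of Lemma 3.2.

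By Lemma 3.5, the true parent set is admissible. If $Y\notin Pa_G(X)$, then $\psi(Pa_G(X))=\theta_M(X,Y)$ by (K3). If $Y\in Pa_G(X)$, both sides are zero, because $\int g=0$. So one admissible estimate is within $\delta_n$ of the truth, and a reported estimate is within $3\delta_n$. The same argument proves claim 2.

For claim 3, the output is the pattern by Theorem 3.3. Take an admissible $\mathbf B$ and the DAG $H$ from Lemma 3.5. Then $\psi(\mathbf B)$ is the total effect in $\langle P,H\rangle$. This follows from (K3) when $Y\notin\mathbf B$, and otherwise from the fact that $Y$ is a non-descendant. By the local Markov property, $p(x\mid\mathbf b)$ is the mechanism in $\langle P,H\rangle$. Thus, for an identified quantity, all admissible estimates have the same target, and they pass the agreement check. ∎

For fixed $d$ and $\alpha$ and for $s>q/2$, we have $\delta_n=O(n^{-1/2})$. Reported total effects then have parametric accuracy, although edges much stronger than $n^{-1/2}$ may be missed.

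### 3.3 The necessary signal strength for uniform consistency

We now show that $\sqrt{r\rho}$ cannot be improved by more than logarithmic factors. Assume $q\ge4$, $d\ge q+2$ and $k<1$. Put

$$\ell=\log n,\qquad r_*=n^{-s/(2s+q)},\qquad \rho_*=n^{-2s/(4s+q)},\qquad \lambda_*=\sqrt{r_*\rho_*}\,/\ell^4.$$

We use the variables $X$, $Y$, $\mathbf U=\{U_1,U_2\}$, $\mathbf W=\{W_1,W_2\}$ and a set $\mathbf A$ of size $q-4$. Any remaining variables are isolated and uniform. They change no dependence, so we omit them. Define two DAGs, with all edges pointing forward in the stated order.

* $G_1$ has the order $\mathbf A,\mathbf U,X,Y,\mathbf W$. All pairs are adjacent except $\{X,Y\}$ and the pairs $\{U_i,W_j\}$.
* $G_0$ has the order $\mathbf A,\mathbf W,X,Y,\mathbf U$. All pairs are adjacent except the pairs $\{U_i,W_j\}$.

In both DAGs, each vertex has at most $q-1$ parents, and $\mathbf A\cup\{X,Y\}$ d-separates $\mathbf U$ from $\mathbf W$. In $G_1$, the set $\mathbf A\cup\mathbf U$ d-separates $X$ from $Y$. So both are $q$-local. The pattern of $G_1$ contains $X\to W_1\leftarrow Y$, whereas $G_0$ contains $W_1\to X$.

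**A distribution shared by the two graphs.** Let $\varphi(t)=\sqrt2\cos2\pi t$ and $\chi(t)=\sqrt2\cos6\pi t$. The functions $1,\varphi,\chi$ are orthonormal, and $\int\varphi^2\chi=0$. Assign the weights

$$m_{U_1}=1,\quad m_{U_2}=4,\quad m_{W_1}=2,\quad m_{W_2}=3,\quad m_A=10\ \ (A\in\mathbf A).$$

Write $t(\mathbf z)=\sum_i\sqrt{m_{Z_i}}\,\varphi(z_i)$. For $\mathbf Z=\mathbf A\cup\mathbf U$ or $\mathbf Z=\mathbf A\cup\mathbf W$, and for small $\eta>0$, consider the density

$$\Big(1+\eta\sum_{i<j}\chi(z_i)\chi(z_j)\Big)\big(1+\eta\varphi(x)t(\mathbf z)\big)\big(1+\eta\varphi(y)t(\mathbf z)\big).$$

Call these two densities $F_{\mathbf U}$ and $F_{\mathbf W}$. In each, $X$ and $Y$ are independent given $\mathbf Z$. Because $1+4=2+3$, they have the same marginal on $(X,Y,\mathbf A)$, namely

$$F_0=\Big(1+\eta\sum_{i<j}\chi(a_i)\chi(a_j)\Big)\Big(1+\eta(\varphi(x)+\varphi(y))t(\mathbf a)+\eta^2\varphi(x)\varphi(y)(t(\mathbf a)^2+5)\Big).$$

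Let $P^*$ have density $F_{\mathbf U}F_{\mathbf W}/F_0$.

**Lemma 3.7.** *For all sufficiently small $\eta$, the distribution $P^*$ has the following properties, for conditioning sets of any size.*

1. *If $Z,Z'$ are adjacent in $G_1$, then $\epsilon_{Z,Z'|\mathbf S}>k\,\epsilon_{Z,Z'|\mathbf S'}>0$ for all $\mathbf S,\mathbf S'$.*
2. *$\epsilon_{X,Y|\mathbf S}>0$ unless $\mathbf S=\mathbf A\cup\mathbf U$ or $\mathbf S=\mathbf A\cup\mathbf W$.*
3. *$\epsilon_{U_i,W_j|\mathbf S}>0$ unless $\mathbf S\supset\mathbf A\cup\{X,Y\}$.*

*Proof.* Uniformly on the cube,

$$p^*=1+\eta\sum_{\{Z,Z'\}}\big(J^\varphi_{ZZ'}\varphi(z)\varphi(z')+J^\chi_{ZZ'}\chi(z)\chi(z')\big)+O(\eta^2).$$

Here $J^\varphi_{XZ}=J^\varphi_{YZ}=\sqrt{m_Z}$ for $Z\notin\{X,Y\}$, and $J^\chi=1$ on the remaining edges of $G_1$. All other coefficients are zero. Each marginal density has the same expansion, restricted to its own variables.

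For an edge of $G_1$, exactly one coefficient $J^\gamma_{ZZ'}$ with $\gamma\in\{\varphi,\chi\}$ is nonzero. For every $\mathbf S$,

$$\Delta_{Z,Z'|\mathbf S}=\eta J^\gamma_{ZZ'}\gamma(z)\gamma(z')+O(\eta^2).$$

The leading term does not depend on $\mathbf S$. Since $k<1$, claim 1 follows.

Now take any pair $Z,Z'$ and either function $\gamma$. The expansion gives

$$E[\gamma(Z)\mid\mathbf S]=\eta\sum_{V\in\mathbf S}J^\gamma_{ZV}\gamma(V)+O(\eta^2).$$

Therefore

$$c_\gamma(\mathbf S):=\int\gamma(z)\gamma(z')\Delta_{Z,Z'|\mathbf S}=E[\gamma(Z)\gamma(Z')]-\eta^2\sum_{V\in\mathbf S}J^\gamma_{ZV}J^\gamma_{Z'V}+O(\eta^3).$$

If $c_\gamma(\mathbf S)\ne0$, then $\epsilon_{Z,Z'|\mathbf S}>0$.

For the pair $X,Y$, we know that $c_\varphi(\mathbf A\cup\mathbf U)=0$. Subtracting gives

$$c_\varphi(\mathbf S)=\eta^2\Big(10|\mathbf A\setminus\mathbf S|+5-\sum_{V\in\mathbf S\setminus\mathbf A}m_V\Big)+O(\eta^3).$$

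The sum is at most $10$, and it equals $5$ only when $\mathbf S\setminus\mathbf A$ is $\mathbf U$ or $\mathbf W$. This proves claim 2.

For the pair $U_i,W_j$, both $c_\varphi$ and $c_\chi$ vanish at $\mathbf A\cup\{X,Y\}$. Hence

$$c_\varphi(\mathbf S)=\eta^2\sqrt{m_{U_i}m_{W_j}}\,|\{X,Y\}\setminus\mathbf S|+O(\eta^3),\qquad c_\chi(\mathbf S)=\eta^2|\mathbf A\setminus\mathbf S|+O(\eta^3).$$

This proves claim 3. ∎

Fix such an $\eta$, independent of $n$. Take it small enough that $F_{\mathbf U},F_{\mathbf W}\ge1/2$, $\|p^*-1\|_{C^s}<L$ and $\min p^*>T$.

**Two perturbations.** Let $\beta\ne0$ be smooth, with compact support in $(0,1)$, $|\beta|\le1$ and $\int\beta=0$. For a cell $c$ of a $q$-dimensional grid, let $\beta_c$ be the product of $q$ copies of $\beta$, translated and dilated to fit $c$. We use two grids, with sides and amplitudes

$$h_1=\lceil n^{2/(4s+q)}\rceil^{-1},\quad a_1=\rho_*/\ell,\qquad h_2=\lceil n^{1/(2s+q)}\rceil^{-1},\quad a_2=r_*/\ell.$$

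For coefficients $\sigma_c,\zeta_c\in[-1,1]$ on the first and second grid respectively, let $P_{\sigma,\zeta}$ have density

$$\frac{1}{F_0}\Big(F_{\mathbf U}+a_1\sum_c\sigma_c\beta_c(x,y,\mathbf a,\mathbf u)\Big)\Big(F_{\mathbf W}+a_2\sum_c\zeta_c\beta_c(x,y,\mathbf a,\mathbf w)\Big).$$

Both perturbations have Hölder norm $O(1/\ell)$. So Regularity holds for large $n$, and every $\epsilon$ differs from its value under $P^*$ by $o(1)$, uniformly in the coefficients.

Each perturbation integrates to zero in each of its coordinates. The two factors are therefore the marginals on $(X,Y,\mathbf A,\mathbf U)$ and $(X,Y,\mathbf A,\mathbf W)$, and their proper marginals are unchanged. Moreover, $\mathbf U$ and $\mathbf W$ are independent given $(X,Y,\mathbf A)$. Thus $P_{\sigma,\zeta}$ is Markov to $G_0$, and $P_{0,\zeta}$ is Markov to $G_1$. With $b=\|\beta\|_1^q$, we also have

$$\epsilon_{X,Y|\mathbf A\cup\mathbf U}=b\,a_1\operatorname{avg}_c|\sigma_c|,\qquad \epsilon_{X,Y|\mathbf A\cup\mathbf W}=b\,a_2\operatorname{avg}_c|\zeta_c|.\tag{6}$$

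We choose the coefficients at random. The tools are random signs (Ingster, 1987) and moment matching (Lepski et al., 1999; Canonne et al., 2022).

Let $D=\lceil\ell\rceil$ and $\tau^2=a_1/(a_2\ell^4)$. For a polynomial $R$ of degree at most $D$, Markov's inequality for derivatives gives

$$|R(\tau^2)-R(0)|\le2D^2\tau^2\max_{[0,1]}|R|.$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\kappa_+-\kappa_-$ on $[0,1]$ with total variation at most $2D^2\tau^2$. Taking $R=1$ shows that the two parts have the same mass $\kappa\le D^2\tau^2$. Consequently, the probability measures

$$\frac{\delta_0+\kappa_+}{1+\kappa}\qquad\text{and}\qquad\frac{\delta_{\tau^2}+\kappa_-}{1+\kappa}$$

have the same first $D$ moments. Draw from each, take the square root, and attach a fair random sign. Call the resulting laws $\nu_0$ and $\nu_1$. Their moments agree through order $2D$. For large $n$,

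$$\nu_0(\zeta\ne0)\le\frac{4a_1}{a_2\ell^2},\qquad \nu_1(|\zeta|=\tau)\ge\frac12.\tag{7}$$

Define two random models, with all coefficients independent.

* $M_1=\langle P_{0,\zeta},G_1\rangle$, where $\zeta_c\sim\nu_1$.
* $M_0=\langle P_{\sigma,\zeta},G_0\rangle$, where $\zeta_c\sim\nu_0$ and the $\sigma_c$ are fair signs.

In $M_0$, the weak edge $X\to Y$ imitates the much larger dependence that $M_1$ has given $\mathbf A\cup\mathbf W$. The signs $\sigma_c$ add an undetectable dependence that makes (1) hold.

**Lemma 3.8.** *With probability tending to one, both models belong to $\Phi$, and $M_1$ is $\lambda_*$-strong-faithful.*

*Proof.* We have checked the Markov property, $q$-Locality and Regularity. Lemma 3.7 consists of finitely many strict inequalities, so they persist for large $n$, with a fixed positive margin. In particular, (1) holds in both models for every edge other than $X\to Y$.

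For $M_0$, (7) and Markov's inequality show that $\operatorname{avg}|\zeta_c|\le a_1/a_2$ with probability at least $1-4/\ell^2$. On this event, (6) gives

$$\bar e(X\to Y)=\epsilon_{X,Y|\mathbf A\cup\mathbf W}\le ba_1=\epsilon_{X,Y|\mathbf A\cup\mathbf U}.$$

Given any other set, the dependence of $X$ and $Y$ stays bounded away from zero, while $a_1\to0$. So (1) also holds for $X\to Y$.

For $M_1$, the set $\mathbf A\cup\mathbf U$ opens no triple with ends $X,Y$. A set containing $\mathbf A\cup\{X,Y\}$ opens no triple with ends $U_i,W_j$. By Lemma 3.7, every dependence required by strong faithfulness is therefore bounded away from zero, except $\epsilon_{X,Y|\mathbf A\cup\mathbf W}$. By (7) and Hoeffding's inequality, $\operatorname{avg}|\zeta_c|\ge\tau/4$ with probability tending to one. For large $n$, this gives

$$\epsilon_{X,Y|\mathbf A\cup\mathbf W}\ge\frac{ba_2\tau}{4}=\frac{b\sqrt{r_*\rho_*}}{4\ell^3}\ge\lambda_* .\qquad∎$$

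**Lemma 3.9.** *Let $Q_i$ be the law of a sample of size $n$ from $M_i$, averaged over the random model. Then $\|Q_1-Q_0\|_1\to0$.*

*Proof.* Let $Q'$ be the intermediate mixture with $\sigma=0$ and $\zeta_c\sim\nu_0$. The law of $(X,Y,\mathbf A)$ does not depend on the coefficients. In each mixture, the observations of $\mathbf U$ and of $\mathbf W$ are therefore independent given those of $(X,Y,\mathbf A)$. Their conditional laws depend only on the priors of $\sigma$ and of $\zeta$, respectively. It suffices to compare $Q_0$ with $Q'$ on $(X,Y,\mathbf A,\mathbf U)$, and $Q_1$ with $Q'$ on $(X,Y,\mathbf A,\mathbf W)$.

*First comparison.* Put $\gamma_c=a_1^2\int\beta_c^2/F_{\mathbf U}\le2a_1^2h_1^q$. For independent sign vectors $\sigma,\sigma'$, the second moment of the likelihood ratio is

$$E\Big(1+\sum_c\sigma_c\sigma'_c\gamma_c\Big)^n\le\prod_c\cosh(n\gamma_c)\le\exp(2n^2a_1^4h_1^q)\le\exp(2/\ell^4).$$

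This tends to one, so $\|Q_0-Q'\|_1\to0$.

*Second comparison.* The probability $\pi_c$ of a cell does not depend on $\zeta$. Condition on the cell of each observation, and let $n_c$ be the number of observations in cell $c$. Different cells are then independent under both mixtures.

Relative to independent draws from $F_{\mathbf W}$ conditioned on $c$, the observations in $c$ have density $\prod_{i=1}^{n_c}(1+\zeta_c\Gamma_i)$. Here $\Gamma_i$ is the value of $a_2\beta_c/F_{\mathbf W}$ at the $i$th observation. Under the reference law, the $\Gamma_i$ are independent with mean zero. Their variance $v_c$ satisfies

$$n\pi_cv_c\le2na_2^2h_2^q\le2/\ell^2\le1.$$

Expand the product and average over $\zeta_c$. The terms of degree at most $2D$ agree under $\nu_0$ and $\nu_1$. Higher moments differ by at most $2$, and products over distinct subsets of the $\Gamma_i$ are orthogonal. So the squared $L_1$ distance within the cell is at most

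$$4\sum_{j>2D}\binom{n_c}{j}v_c^j.$$

Since $E\binom{n_c}{j}\le(n\pi_c)^j/j!$, its expectation is at most $4\sum_{j>2D}1/j!\le4/(2D)!$. For large $n$ there are at most $n$ cells. Subadditivity over cells and Jensen's inequality give

$$\|Q_1-Q'\|_1\le\frac{2n}{\sqrt{(2D)!}}\longrightarrow0.\qquad∎$$

**Theorem 3.10.** *Let $q\ge4$, $d\ge q+2$, $s,L>0$ and $k,T\in(0,1)$.*

1. *Suppose a search procedure satisfies $\sup_{M\in\Phi}P^n_M(\text{the output errs})\to0$. Then, along some sequence of $\lambda_*$-strong-faithful models in $\Phi$, the probability that it returns the pattern tends to zero.*
2. *Let $f(t)=g(t)=\cos2\pi t$. Suppose an estimator of total effects is uniformly consistent over $\Phi$, with "Unknown" counted as no error. Then, along some sequence of $\lambda_*$-strong-faithful models in $\Phi$, it answers "Unknown" with probability tending to one for an effect that the pattern identifies.*

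*Proof.* Let $E$ be the event that the output contains $X\to W_1$. This is an error under $G_0$, so $Q_0(E)\to0$ by Lemma 3.8. By Lemma 3.9, $Q_1(E)\to0$. By Lemma 3.8 again, there are $\lambda_*$-strong-faithful realizations of $M_1$ in $\Phi$ along which the probability of $E$ tends to zero. Their pattern contains $X\to W_1$, which proves claim 1.

For claim 2, consider the effect of $W_1$ on $X$. Every DAG equivalent to $G_1$ contains $X\to W_1$, so the pattern of $G_1$ identifies this effect as zero. In $M_0$, the parent set of $W_1$ is $\mathbf A$, and

$$E[\varphi(X)\mid\mathbf a,w_1]=\eta\big(t(\mathbf a)+\sqrt2\,\varphi(w_1)\big).$$

By (K3), the effect in $M_0$ is the constant $\theta_0=\eta/\sqrt2$.

A reported value below $\theta_0/2$ has vanishing probability under $Q_0$, and hence under $Q_1$. A reported value of at least $\theta_0/2$ has vanishing probability under $Q_1$ by uniform consistency. So the probability of any report vanishes under $Q_1$. Select realizations of $M_1$ as before. ∎

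For fixed $k$, with $\alpha=1/n$ and $d$ at most polynomial in $n$, the thresholds $\lambda_n$ and $\lambda_*$ differ only by a power of $\log n$.

**Comparison with Strong Faithfulness.** Suppose we declare independence exactly when $\underline\epsilon=0$, and classify a triple whenever all its declared small separating sets agree. By Lemma 3.2 and (K1), this recovers the pattern of every $C_2\rho$-strong-faithful model with probability at least $1-\alpha$. In the regime just described, $\rho$ is polynomially smaller than $\lambda_*$. Theorem 3.10 therefore shows that this procedure is not uniformly consistent over $\Phi$, although its individual tests are uniformly consistent. This is why Step 2 compares the sizes of the dependences.

**The maximal edge strength.** For $s\le1$ and sufficiently small $k$, Theorem 3.10 also holds for the smaller class defined by (2). Every edge other than $X\to Y$ has $e\le2$ and dependences bounded away from zero, so only $X\to Y$ in $M_0$ needs checking.

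Consider a row of $1/h_2$ cells in the $y$ direction, and let $K=a_1/(a_2h_2)$. For $s\le1$, the number $K$ grows as a positive power of $n$. By (7) and the binomial tail bound, the row has more than $K$ nonzero coefficients with probability at most $(12/\ell^2)^K$. There are at most $n$ rows, so with probability tending to one no row does. Then $e(X\to Y)\le4a_2Kh_2=4a_1$. Every opening set differs from $\mathbf A\cup\mathbf W$, and so has $\epsilon\ge ba_1$. Thus (2) holds for this edge when $k\le b/4$.

## 4 Discussion

In smooth nonparametric models, uniform consistency in the presence of weak edges has a polynomial cost. Adjacencies can be established at the testing rate. Orientations require the geometric mean of the testing and estimation rates. Once that signal is present, identified mechanisms are reported at the usual nonparametric rate. Identified total effects are reported at the parametric rate if the densities are smooth enough.

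Several questions remain. We have not determined the logarithmic factors, and the lower bound does not cover $q=3$ or $d<q+2$. For unrestricted DAGs on $d\ge6$ variables, our results place the threshold between its values for $q=d-2$ and $q=d$. We do not claim that the rate for total effects is optimal when $s\le q/2$. Finally, the algorithms use $q,s,L,T$ and assume causal sufficiency. It would be useful to know whether the same threshold holds with unknown smoothness or with latent variables.
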